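# On the minimax risk for the mean of multivariate elliptically contoured distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent elliptically contoured (EC) snapshots with known scatter matrix, the Slepian–Bangs formula of Besson and Abramovich divides the Gaussian Cramér–Rao bound on the mean parameters by one coefficient $\xi$. We determine how far this bound can be raised when the number of snapshots is proportional to their dimension $M\to\infty$. The mean is linear in the parameters, with a fixed number of distinct regressors. The known density generator is arbitrary, provided that $\xi$ and the second moments of $\mathcal Q/M$ and $M/\mathcal Q$ stay bounded, where $\mathcal Q$ is the modular variate. We show that the minimax mean-square error is governed by the near-minimizers of an explicit potential. Its stationarity equation is a Slepian–Bangs formula in which each snapshot is smoothed by its own estimation error. For a constant mean, the original bound is asymptotically exact for Student data with more than two degrees of freedom. For other generators it is too small by a factor arbitrarily close to $\xi$, the largest possible factor when the scatter matrix is the covariance. The limiting risk can also jump by essentially this factor at a critical sample size.

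## 1 Introduction

The Cramér–Rao bound (CRB) is the usual benchmark in array processing, largely because the Slepian–Bangs formula makes it easy to compute. Besson and Abramovich [1] extended that formula to EC distributions. Consider $T$ independent snapshots in $\mathbb C^M$ with means $\mu_t=A_t\theta$, $\theta\in\mathbb R^p$, known scatter matrix $\Sigma$ and known generator $g$. Their Fisher information matrix (FIM) is

$$
F=\xi\sum_{t=1}^T F_t,\qquad F_t=2\,\mathrm{Re}[A_t^H\Sigma^{-1}A_t],\qquad \xi=\frac{\mathbb E\{\mathcal Q\,\phi^2(\mathcal Q)\}}{M},\qquad \phi=\frac{g'}{g}. \tag{1}
$$

Later work covers unknown generators [2] and noncircular data [3]. When $\Sigma$ is the covariance, $\xi\ge1$, with equality only for Gaussian data [3, 4]. Formula (1) thus promises a gain over least squares, and this gain can be arbitrarily large.

In this letter we find how much of the gain can be realized when $T$ is proportional to $M$. Let $\xi(r)$ be the coefficient in (1) after noise $\mathbb C\mathcal N(0,r\Sigma/2M)$ has been added to a snapshot. Under the assumptions of Section 2, the inverse FIM must be replaced by a solution of

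$$
C^{-1}=\sum_{t=1}^T \xi\big(\mathrm{Tr}\{F_tC\}\big)\,F_t . \tag{2}
$$

We assume neither log-concavity nor unimodality, so (2) may have several solutions. The relevant one is selected by a potential, and the result is both a lower and an upper bound on the minimax risk.

Smoothed Fisher information was used in [5] to analyze location estimators, with the smoothing level as a tuning parameter. Equations resembling (2) arise in high-dimensional regression [6]. Variational formulas for the Bayes error are known for generalized linear models [7] and matrix sensing [8]. These regression results need a random design independent of the parameter. Here the design is deterministic and the randomness of the noise direction takes its place.

Several ideas in the proof come from that literature. We add one observation at a time as in [9], use the Gaussian behavior of typical projections [10], and apply a discrete form of adaptive interpolation [11], which can be read as solving a Hamilton–Jacobi equation [12].

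## 2 A brief review of EC distributions

Following [1], we call the model with independent snapshots EMS, and the model with a single modular variate for all snapshots EVS. We consider EMS data until Section 4.

Put $n=2M$, multiply each snapshot by $\sqrt2\,\Sigma^{-1/2}$, and stack real and imaginary parts. This gives

$$
x_t=D_t\theta+z_t\in\mathbb R^n,\qquad D_t^TD_t=F_t .
$$

The $z_t$ are independent copies of a spherical vector $z$ with density $f(z)\propto g(\|z\|^2/2)$. We have $\mathcal Q/M=\|z\|^2/n$, and the location FIM of $f$ is $\xi I_n$. Write $\bar q=\mathbb E\mathcal Q/M$.

Fix $B>1$ and an integer $K$. The generator and the regressors may depend on $M$, subject to two assumptions.

* **(A1)** $\sqrt f$ has a square-integrable weak gradient, and each of $\xi$, $\mathbb E(\mathcal Q/M)^2$ and $\mathbb E(M/\mathcal Q)^2$ is at most $B$.
* **(A2)** The snapshots form $K$ groups. Group $k$ has size $T_k\in[n/B,Bn]$ and a common regressor $D_{(k)}$. The matrix $\sum_tF_t$ is nonsingular, so that $p\le Kn$.

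The letter $c$ denotes constants that depend only on $B$, $K$ and any compact parameter set in use. All $o(1)$ terms are uniform under (A1)–(A2).

We study the minimax risk

$$
\mathcal R=\inf_{\hat\theta}\sup_\theta\ \frac1T\sum_{t=1}^T\mathbb E\|D_t(\hat\theta-\theta)\|^2 .
$$

It is attained by the Pitman estimator, which is unbiased and has constant risk [13]. Hence (1) and least squares give

$$
\frac{p}{T\xi}\le\mathcal R\le\frac{\bar q\,p}{T}. \tag{3}
$$

Let $w\sim\mathcal N(0,I_n)$. The FIM of $z+\sqrt{r/n}\,w$ is $\xi(r)I_n$. The function $\xi(r)$ is nonincreasing, it is continuous for $r>0$, and

$$
(\bar q+r/n)^{-1}\le\xi(r)\le\xi(0)=\xi. \tag{4}
$$

By de Bruijn's identity [14], the concave function

$$
\Psi(r)=\frac12\int_0^r\xi(u)\,du
$$

equals the mutual information $I(w;z+\sqrt{r/n}\,w)$.

For a positive definite $p\times p$ matrix $C$, put $r_t(C)=\mathrm{Tr}\{F_tC\}$ and

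$$
\ell(C)=\frac1T\sum_tr_t(C),\qquad 
\mathcal P(C)=\frac1n\Big[\sum_t\Psi(r_t(C))-\frac12\log|C|\Big]. \tag{5}
$$

For $s\in[0,\infty)^K$, put $S=\sum_ks_kD_{(k)}^TD_{(k)}$ and

$$
V(s)=\min_C\big\{\mathcal P(C)+\tfrac12\mathrm{Tr}\{SC\}\big\}.
$$

The minimum exists once every $T_k>K$. Indeed, (4) gives $\Psi(r)\ge\frac n2\log(1+r/\bar qn)$, while $\log|C|\le p\log\max_tr_t(C)+\text{const}$.

A minimizer satisfies $C^{-1}=nS+\sum_t\xi(r_t)F_t$, which is (2) when $s=0$. For $t$ in group $k$, this implies $r_t\le n/(T_k\xi(r_t))$. By (4), every minimizer therefore obeys

$$
r_t(C)\le \bar qn/(T_k-1)\le c . \tag{6}
$$

## 3 The minimax risk for EMS distributions

We first evaluate the information carried by one snapshot. We then sum these contributions to obtain the posterior entropy, and finally differentiate the entropy to obtain the risk.

Let us begin with a moment bound.

**Lemma 1.** *Let $\delta$ be independent of $z$, let $f_\delta$ be the density of $x=z+\delta$, and put $i=\log f(z)-\log f_\delta(x)$. Then $\mathbb E\,i^2\le c(1+\mathbb E\|\delta\|^4)$.*

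*Proof.* We use the inequality $\mathbb EW_+^2\le2\,\mathbb Ee^W$. Since $\mathbb Ee^{-i}\le1$, only the positive part of $i$ needs attention.

Let $P$ be the density of $Y=\sqrt n\|z\|$, extended by zero, so that $f(z)=a_nP(Y)Y^{1-n}$ for a constant $a_n$. By (A1), $\mathbb E(n/Y)^4\le B$ and

$$
\int P'^2/P\le2\xi+2\,\mathbb E(n/Y)^2\le c .
$$

Also $P(0+)=0$, since $\int P/Y^2<\infty$. Let $\beta(y)=\frac12e^{-|y|}$ and $\bar P=\beta*P$. Then $\log\bar P$ is 1-Lipschitz and $P-\bar P=-\beta'*P'$. Since $|\beta'|=\beta$, Cauchy–Schwarz gives $(P-\bar P)^2\le\bar P\cdot\beta*(P'^2/P)$. Hence

$$
\mathbb E\{P(Y)/\bar P(Y)\}\le 1+\int P'^2/P\le c. \tag{7}
$$

Put $\tilde Y=\sqrt n\|x\|$ and $\bar f(x)=a_n\bar P(\tilde Y)\tilde Y^{1-n}$. This function has integral at most one, and

$$
i\le\log\frac{\bar f(x)}{f_\delta(x)}+\log\frac{P(Y)}{\bar P(Y)}+\Big(1+\frac nY\Big)|\tilde Y-Y| .
$$

The exponentials of the first two terms have bounded expectations, the second by (7). For the last term,

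$$
|\tilde Y-Y|\le\sqrt n\,\frac{|z^T\delta|}{\|z\|}+\frac{n\|\delta\|^2}{2Y}.
$$

The variables $z/\|z\|$, $Y$ and $\delta$ are independent, and $\mathbb E(n/Y)^4\le B$. The claim follows. ∎

Next we show that an error with nearly constant length and no preferred direction acts like Gaussian noise.

**Lemma 2.** *Let $n\to\infty$. Let $(\delta,X)$ be independent of $z$, and let $\delta'$ be a conditionally independent copy of $\delta$ given $X$. Suppose that $\mathbb E\|\delta\|^4$ is bounded and that, for some $r=r_n\ge0$,*

$$
\mathbb E\big|\|\delta\|^2-r\big|+\mathbb E(\delta^T\delta')^2\to0 .
$$

*Then $I(\delta;z+\delta\mid X)-\Psi(r)\to0$.*

*Proof.* Put $u=\delta/\|\delta\|$, with any fixed direction if $\delta=0$, and put $\delta^\circ=\sqrt r\,u$. Then $\mathbb E\|\delta-\delta^\circ\|\to0$. For all vectors $a,a'$,

$$
\int|f(x-a)-f(x-a')|\,dx\le\sqrt\xi\,\|a-a'\|. \tag{8}
$$

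Let $f^\circ$ and $i^\circ$ be the density and information density of Lemma 1 for an input uniform on the sphere of radius $\sqrt r$. We claim that

$$
\mathbb E\int\big|\mathbb E\{f(x-\delta^\circ)\mid X\}-f^\circ(x)\big|\,dx\to0. \tag{9}
$$

If $r\to0$, this follows from (8). Passing to subsequences, we may therefore assume that $r$ is bounded away from zero. Then $u^Tu'\to0$ in probability, where $u'$ is the direction of $\delta'$.

Write $x=\rho\nu$ with $\|\nu\|=1$. Then $f(x-\delta^\circ)=f^\circ(x)\,\kappa_\rho(\nu^Tu)$, where $\kappa_\rho$ has mean one for uniform $\nu$. Split $\kappa_\rho$ into $\min(\kappa_\rho,L)$ and $(\kappa_\rho-L)_+$, and center each part. By Lemma 1, the second part contributes at most

$$
2\Pr(i^\circ>\log L)\le c/\log^2L
$$

to (9).

For the first part we use the Funk–Hecke formula [15]. It gives, for any square-integrable $\kappa$ and uniform $\nu$,

$$
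\big|\mathrm{Cov}\big(\kappa(\nu^Tu),\kappa(\nu^Tu')\big)\big|\le \mathrm{Var}\big(\kappa(\nu^Tu)\big)\,\sup_{j\ge1}|P_j(u^Tu')| .
$$

Here $P_j$ is the Gegenbauer polynomial of degree $j$ for the sphere of $\mathbb R^n$, normalized by $P_j(1)=1$. Laplace's representation [15] is $P_j(y)=\mathbb E(y+\sqrt{-1}\sqrt{1-y^2}\,U)^j$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. It implies $|P_j(y)|\le(y^2+1/(n-1))^{1/2}$ for $j\ge1$. By Cauchy–Schwarz, the first part contributes at most

$$
L\Big[\mathbb E\big((u^Tu')^2+\tfrac1{n-1}\big)^{1/2}\Big]^{1/2}\to0 .
$$

Letting $L\to\infty$ proves (9).

Now let $x=z+\delta$, and let $i$ be its information density given $X$. By (8) and (9), both $f(x-\delta^\circ)/f(x-\delta)$ and $f^\circ(x)/f_\delta(x\mid X)$ tend to one in probability. Therefore

$$
i-\log\{f(x-\delta^\circ)/f^\circ(x)\}\to0\quad\text{in probability.}
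$$

By (8), replacing $x$ by $z+\delta^\circ$ changes the law of $(X,\delta,x)$ by $o(1)$ in total variation. After this replacement, the logarithm has exactly the law of $i^\circ$. Both $i$ and $i^\circ$ have bounded second moments, so $\mathbb Ei-\mathbb Ei^\circ\to0$.

The same conclusion holds for $\delta=\sqrt{r/n}\,w$, for which $\mathbb Ei=\Psi(r)$. Subtracting the two proves the lemma. ∎

Let us now apply this to the estimation error. For $s\in(0,\infty)^K$, give $\theta$ the prior $\mathcal N(0,(nS)^{-1})$. Let $X_t=(x_1,\dots,x_t)$ and define

$$
\delta_k=D_{(k)}(\theta-\mathbb E\{\theta\mid X_t\}),\qquad m_k(t,s)=\mathbb E\|\delta_k\|^2,
$$

$$
H(t,s)=\frac1n\Big[I(\theta;X_t)+\frac12\log|nS|+\frac p2\Big].
$$

Up to a constant independent of $t$ and $s$, $-nH$ is the posterior entropy. The prior gives $m_k\le1/s_k$ and $\mathbb E\|\delta_k\|^4\le16\,\mathbb E\|D_{(k)}\theta\|^4\le48/s_k^2$.

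Let $e_k$ be the $k$-th unit vector. Observing

$$
y=D_{(k)}\theta+w/\sqrt{n\varepsilon} \tag{10}
$$

and subtracting $\mathbb E\{\theta\mid y\}$ from $\theta$ turns the model at $s$ into the model at $s+\varepsilon e_k$. Thus each $m_k$ is nonincreasing in every coordinate of $s$.

The I-MMSE identity [16] states that the derivative of mutual information with respect to the signal-to-noise ratio of a real Gaussian channel is half the minimum mean-square error. For $\lambda\in[0,\infty)^K$ it yields

$$
\frac{d}{d\varepsilon}H(t,s+\varepsilon\lambda)=\frac12\sum_k\lambda_km_k(t,s+\varepsilon\lambda). \tag{11}
$$

In particular, $H$ is concave along nonnegative directions.

**Lemma 3.** *For every compact box $\mathcal U\subset(0,\infty)^K$, every $k$ and every $t\le T$,*

$$
\int_{\mathcal U}\Big(\mathbb E\big|\|\delta_k\|^2-m_k\big|+\mathbb E(\delta_k^T\delta_k')^2\Big)ds\le c\,n^{-1/4},
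$$

*where $\delta_k'$ is a conditionally independent copy of $\delta_k$ given $X_t$.*

*Proof.* Let $\Gamma=\mathrm{Cov}(\delta_k\mid X_t)$. Linear estimation from (10), given $X_t$, shows that

$$
m_k(t,s)-m_k(t,s+\varepsilon e_k)\ge n\varepsilon\,\mathbb E\,\mathrm{Tr}\{\Gamma^2(I+n\varepsilon\Gamma)^{-1}\}.
$$

Hence $-\partial m_k/\partial s_k\ge n\,\mathbb E\,\mathrm{Tr}\{\Gamma^2\}=n\,\mathbb E(\delta_k^T\delta_k')^2$ almost everywhere. The second term of the integrand thus contributes at most $c/n$.

For the first term, let $\Lambda=\log\pi(\theta\mid X_t)$ be the posterior log-density at the true parameter. In terms of the independent variables $\theta,z_1,\dots,z_t$,

$$
\Lambda=-\log\int e^{-na^TS\theta-na^TSa/2}\prod_{j\le t}\frac{f(z_j-D_ja)}{f(z_j)}\,da .
$$

We bound its variance by the Efron–Stein and Gaussian Poincaré inequalities [17]. Deleting snapshot $j$ changes $\Lambda$ by a conditional information density, whose second moment is at most $c$ by Lemma 1. Moreover, $\nabla_\theta\Lambda=nS(\mathbb E\{\theta\mid X_t\}-\theta)$. Consequently

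$$
\mathrm{Var}\,\Lambda\le ct+n\sum_ks_km_k\le cn. \tag{12}
$$

Take $y$ as in (10) with $\varepsilon\le1$, and put

$$
\Delta=\log\pi(\theta\mid X_t,y)-\log\pi(\theta\mid X_t)=\log\frac{\pi(y\mid\theta)}{\pi(y\mid X_t)} .
$$

Write $m=m_k(t,s)$ and $m^+=m_k(t,s+\varepsilon e_k)$. By (11), $\mathbb E\Delta\ge n\varepsilon m^+/2$. By (12) at $s$ and at $s+\varepsilon e_k$, $\mathrm{Var}\,\Delta\le cn$.

Let $\pi_0$ be the Gaussian density with mean $D_{(k)}\mathbb E\{\theta\mid X_t\}$ and covariance $I/(n\varepsilon)$. Then

$$
\Delta=\frac{n\varepsilon}2\|\delta_k\|^2+\sqrt{n\varepsilon}\,\delta_k^Tw+\log\frac{\pi_0(y)}{\pi(y\mid X_t)} .
$$

The positive part of the last term has expectation at most one. It follows that $\mathbb E(m^+-\|\delta_k\|^2)_+\le c/(\varepsilon\sqrt n)$. Since $\mathbb E\|\delta_k\|^2=m$,

$$
\mathbb E\big|\|\delta_k\|^2-m\big|=2\,\mathbb E(m-\|\delta_k\|^2)_+\le2(m-m^+)+\frac c{\varepsilon\sqrt n}.
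$$

By monotonicity, the integral of $m-m^+$ over $\mathcal U$ is at most $c\varepsilon$. Take $\varepsilon=n^{-1/4}$. ∎

We can now compute the posterior entropy.

**Lemma 4.** *Uniformly on compact subsets of $(0,\infty)^K$, $H(T,s)-V(s)\to0$.*

*Proof.* Let $k(t)$ be the group of snapshot $t$, and abbreviate $m_{k(t)}(t-1,s)$ to $\bar m_t(s)$. We have

$$
n[H(t,s)-H(t-1,s)]=I(\theta;x_t\mid X_{t-1}).
$$

By Lemmas 2 and 3, this differs from $\Psi(\bar m_t(s))$ by a quantity that tends to zero in measure on compact boxes, uniformly in $t$. That quantity is bounded by Lemma 1, so it also tends to zero in $L^1$.

For $0\le\zeta\le B$, (11) shows that $n[H(t-1,s+\zeta e_{k(t)}/n)-H(t-1,s)]$ differs from $\zeta\bar m_t(s)/2$ by at most

$$
\tfrac B2\big[\bar m_t(s)-\bar m_t(s+Be_{k(t)}/n)\big].
$$

This expression has integral $O(1/n)$ over a compact box. Hence there are functions $E_t\ge0$, with $\max_t\int_{\mathcal U}E_t\to0$ for every compact box, such that for all $\zeta\in[0,B]$

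$$
\Big|n\big[H(t,s)-H(t-1,s+\zeta e_{k(t)}/n)\big]-\Psi(\bar m_t(s))+\tfrac\zeta2\bar m_t(s)\Big|\le E_t(s). \tag{13}
$$

Fix $s$ and $\eta\in(0,1)$. Starting from $s^{T}\in s+[0,\eta]^K$, define backwards

$$
s^{t-1}=s^{t}+\zeta_te_{k(t)}/n,\qquad \zeta_t\in[0,B].
$$

The path stays in $s+[0,1+B^2]^K$. Put $a_t=\bar m_t(s^t)$ and $\psi_t(r)=\Psi(r)-\zeta_tr/2$, and write $\tilde S$ for the matrix $S$ at $s^T$. The definition of $H$ gives

$$
H(0,s^0)=\min_C\frac1{2n}\Big[n\,\mathrm{Tr}\{\tilde SC\}+\sum_t\zeta_tr_t(C)-\log|C|\Big].
$$

Summing (13), we obtain

$$
H(T,s^T)=\min_C\Big\{\mathcal P(C)+\tfrac12\mathrm{Tr}\{\tilde SC\}+\frac1n\sum_t\big[\psi_t(a_t)-\psi_t(r_t(C))\big]\Big\}+\mathcal E, \tag{14}
$$

where $|\mathcal E|\le n^{-1}\sum_tE_t(s^t)$. We make two choices of the $\zeta_t$.

First take $\zeta_t=\xi(a_t)$. Then $a_t$ maximizes the concave function $\psi_t$, so every square bracket in (14) is nonnegative. Hence $H(T,s^T)\ge V(s)+\mathcal E$.

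Next let $C_s$ attain $V(s)$ and take $\zeta_t=\xi(r_t(C_s))$. Every square bracket is then nonpositive at $C=C_s$. By (6), $H(T,s^T)\le V(s)+c\eta+\mathcal E$.

In both cases, the map $s^t\mapsto s^{t-1}$ changes one coordinate, by adding a nondecreasing function of that coordinate. For the first choice, this holds because $\xi$ and $\bar m_t$ are both nonincreasing. Under such a map, the preimage of a set has no larger Lebesgue measure than the set itself. The average of $|\mathcal E|$ over $s^T$ therefore tends to zero for fixed $\eta$.

Finally, $|H(T,s^T)-H(T,s)|\le c\eta$ by (11). Let $n\to\infty$ and then $\eta\to0$. ∎

It remains to pass from entropy to risk. Fix $\epsilon>0$ and let

$$
\mathcal S_\epsilon=\{C:\ \mathcal P(C)\le\min\mathcal P+\epsilon\}.
$$

Put $\lambda_k=T_k/T$ and take $s=\sigma\lambda$, so that $\mathrm{Tr}\{SC\}=\sigma\ell(C)$. Let $C_\sigma$ attain $V(\sigma\lambda)$, and let $b(\sigma)=\sum_k\lambda_km_k(T,\sigma\lambda)$ be the Bayes risk.

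Let us first bound $\mathcal R$ from below. For fixed $\sigma>0$, (11) and Lemma 4 give

$$
\mathcal R\ge b(\sigma)\ge\frac2\sigma\big[V(2\sigma\lambda)-V(\sigma\lambda)\big]-o(1)\ge\ell(C_{2\sigma})-o(1). \tag{15}
$$

By (6), $\mathcal P(C_{2\sigma})\le\mathcal P(C_0)+c\sigma$. Thus $C_{2\sigma}\in\mathcal S_\epsilon$ when $\sigma$ is small.

For the upper bound, reserve $N_k=\lceil\eta T_k\rceil$ snapshots from each group, with $\eta<1/4$. Use primes for the model formed by the remaining snapshots, keeping the same weights $\lambda_k$. The other concavity inequality gives

$$
b'(2\sigma)\le\frac2\sigma\big[V'(2\sigma\lambda)-V'(\sigma\lambda)\big]+o(1)\le\ell(C'_\sigma)+o(1). \tag{16}
$$

By (6) and $\mathcal P'\le\mathcal P$, for large $n$,

$$
\mathcal P(C'_\sigma)\le\mathcal P'(C'_\sigma)+c\eta\le\mathcal P(C_0)+c(\eta+\sigma).
$$

Thus $C'_\sigma\in\mathcal S_\epsilon$ when $\eta$ and $\sigma$ are small.

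We use the reserved snapshots to imitate the prior at $s=2\sigma\lambda$. Let $\bar z$ be the average noise of the reserved snapshots in group $k$. Then $\mathbb E\|\bar z\|^2=\bar qn/N_k$, and expanding the square gives

$$
\mathrm{Var}\|\bar z\|^2\le\frac{Bn^2}{N_k^3}+\frac{2Bn}{N_k^2}\le\frac{c_\eta}n. \tag{17}
$$

Add independent noise $\sqrt{v/n}\,w$ to the average of these snapshots, where $v=1/s_k-\bar qn/N_k$. This is positive for small $\sigma$. The result estimates $D_{(k)}\theta$ with spherical error $\bar z+\sqrt{v/n}\,w$. Given $\bar z$, the squared norm of this error, multiplied by $n/v$, has the noncentral law $\chi_n^2(n\|\bar z\|^2/v)$.

The derivative of the $\chi^2_n(a)$ density with respect to $a$ is half the difference of the $\chi^2_{n+2}(a)$ and $\chi^2_n(a)$ densities. Since convolution contracts $L^1$, its $L^1$ norm is at most $\frac12\mathbb E|\chi_n^2/n-1|\le(2n)^{-1/2}$.

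Compare $\bar z$ with a Gaussian vector having the same covariance, whose squared norm also has variance at most $c_\eta/n$. By (17), the error is within $c_\eta/v\le c'_\eta\sigma$ of $\mathcal N(0,I/(ns_k))$ in total variation.

Form the weighted least-squares estimate $\tilde\theta$ from these $K$ vectors. If their errors were exactly Gaussian, $\theta-\tilde\theta$ would have law $\mathcal N(0,(nS)^{-1})$, whatever the value of $\theta$. Applying the Bayes estimator to the remaining vectors $x_t-D_t\tilde\theta$, and adding back $\tilde\theta$, would then give constant risk $b'(2\sigma)$.

To control the total variation error, project this estimator, in the norm of the loss, onto the ball of squared radius $2\bar qKn/T$ around the ordinary least-squares estimate. The least-squares loss is at most the $\lambda$-weighted sum of the squared norms of the group noise averages. This sum has mean $\bar qKn/T$ and, as in (17), variance $O(1/n)$.

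Outside an event contributing $o(1)$ to the risk, the ball therefore contains $\theta$. The projection then does not increase the loss and bounds it by $c$. Consequently

$$
\mathcal R\le b'(2\sigma)+c''_\eta\sigma+o(1). \tag{18}
$$

Choose $\eta$ small, then $\sigma$ small, then $n$ large. Equations (15), (16) and (18) give the following **minimax form of the Slepian–Bangs formula**.

**Theorem.** *For every $\epsilon>0$ there is $M_0(\epsilon,B,K)$ such that, for $M\ge M_0$ and every EMS model satisfying (A1)–(A2),*

$$
\inf_{C\in\mathcal S_\epsilon}\ell(C)-\epsilon\ \le\ \mathcal R\ \le\ \sup_{C\in\mathcal S_\epsilon}\ell(C)+\epsilon . \tag{19}
$$

*Every minimizer of $\mathcal P$ solves (2).*

The two sides of (19) agree asymptotically unless distinct values of $\ell$ nearly tie for the minimum of the potential. Since $\xi(r)\le\xi$, every solution of (2) dominates the inverse of (1). Also, the coefficient in (2) depends on the snapshot, so the solution need not be a multiple of the Gaussian CRB.

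For an unknown constant mean, $p=n$ and the formula becomes scalar.

**Corollary.** *Assume (A1), $\mu_t=\mu\in\mathbb C^M$ unrestricted, and $T/(2M)\to\alpha\in(0,\infty)$. Suppose that $\xi(r)\to\xi_\infty(r)$ for each $r>0$. Every limit point of $\mathcal R$ lies between the smallest and largest minimizers of*

$$
U_\alpha(r)=\alpha\int_0^r\xi_\infty(u)\,du-\log r. \tag{20}
$$

*For all but countably many $\alpha$, the minimizer is unique and $\mathcal R$ converges to it.*

*Proof.* Among matrices with $\ell(C)=r$, the potential is minimized at $C=(r/n)F_1^{-1}$. There $2\mathcal P$ equals $(T/n)\int_0^r\xi-\log r$, up to a constant. This function converges locally uniformly to $U_\alpha$, is at least $-\log r$, and by (4) increases for $r>\bar qn/(T-1)$. Also $U_\alpha(r)\to\infty$ as $r\to\infty$. Its near-minimizers thus stay in a compact subset of $(0,\infty)$, and (19) applies.

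If $r$ and $r'$ minimize $U_\alpha$ and $U_{\alpha'}$ with $\alpha<\alpha'$, adding the two minimality inequalities gives $r'\le r$. Ties can therefore occur for only countably many $\alpha$. ∎

We now illustrate the corollary, starting with Gaussian and Student data. More generally, let $z=\sqrt\tau\,w$, where the independent texture $\tau$ has a fixed law with $\mathbb E\tau^2+\mathbb E\tau^{-2}<\infty$. Hardy's inequality $n\xi(r)\ge(n-2)^2\,\mathbb E\|z+\sqrt{r/n}\,w'\|^{-2}$, with $w'$ an independent copy of $w$, and convexity of Fisher information give

$$
(1-2/n)\,\mathbb E(\tau+r/n)^{-1}\le\xi(r)\le\mathbb E\tau^{-1}.
$$

Thus $\xi_\infty(r)=\mathbb E\tau^{-1}$ is constant, and $\mathcal R\to1/(\alpha\,\mathbb E\tau^{-1})$. **The CRB is asymptotically exact for these distributions**, which include the Student example of [1] with $d>2$. A two-point texture with $\mathbb E\tau=1$ can produce any limiting coefficient $\xi_0>1$.

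Let us next consider

$$
g(q)=e^{-q}(1+a\cos\omega q),\qquad0<a<1,\quad\omega>0. \tag{21}
$$

The density is within constant factors of the Gaussian one and $\phi$ is bounded. Hence (A1) holds and $\bar q\to1$. With $v=r/n$, Gaussian integration shows that the smoothed generator is proportional to

$$
e^{-q/(1+v)}\big[1+a\,\mathrm{Re}(\gamma e^{\zeta q})\big],
$$

$$
\gamma=\Big(1-\frac{\sqrt{-1}\,\omega v}{1+v}\Big)^{-M},\qquad
\zeta=\frac{\sqrt{-1}\,\omega}{(1+v)(1+v-\sqrt{-1}\,\omega v)} .
$$

Under the Gaussian weight, $q/(1+v)$ is Gamma distributed with shape $M$. Therefore $q/M\to1$, the modulus $|\gamma e^{\zeta q}|\le1$ tends to $e^{-\omega^2r/2}$, and the phase becomes uniform modulo $2\pi$. Also $\zeta\to\sqrt{-1}\,\omega$. Putting $b=ae^{-\omega^2r/2}$, dominated convergence gives, for $r\ge0$,

$$
\xi_\infty(r)=\frac1{2\pi}\int_0^{2\pi}\frac{(1+b\cos u+b\omega\sin u)^2}{1+b\cos u}\,du=1+\omega^2J(\omega^2r),
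$$

where $J(y)=1-\sqrt{1-a^2e^{-y}}$. Note that $a^2e^{-y}/2\le J(y)\le a^2e^{-y}$.

Let $G(y)=\int_0^yJ$ and $\xi_0=1+\omega^2J(0)$. We measure the risk by $\rho=\alpha r$, so that least squares has $\rho=1$ and the CRB has $\rho=1/\xi_0$. Up to a constant, (20) becomes

$$
W(\rho)=\rho-\log\rho+\alpha\,G(\omega^2\rho/\alpha). \tag{22}
$$

In both conclusions below, the limit $M\to\infty$ is taken first.

**The whole predicted gain can be lost.** Fix any $\alpha>0$ and $\xi_0>1$. Let $a\to0$, adjusting $\omega$ to keep $\xi_0$ fixed. Since $0\le G\le a^2$, every minimizer satisfies $\rho-\log\rho-1\le\alpha a^2$. Hence $\rho\to1$, and the ratio of the minimax risk to the CRB tends to $\xi_0$. By (3), no larger ratio is possible when $\bar q\to1$. Together with the texture example, this shows that both ends of (3) are sharp for every $\alpha$ and every $\xi_0>1$.

**The gain can appear all at once.** Fix $a$, let $\omega\to\infty$, and set $\alpha=\vartheta\log\xi_0/G(\infty)$ with $\vartheta>0$ fixed. Then every minimizer of (22) satisfies

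$$
\rho\to1\quad\text{if }\vartheta<1,\qquad\qquad\rho\,\xi_0\to1\quad\text{if }\vartheta>1. \tag{23}
$$

To prove this, put $y=\omega^2\rho/\alpha$. Stationarity reads $\rho+\alpha yJ(y)=1$, so $yJ(y)\le1/\alpha\to0$. Along subsequences, either $y\to0$ or $y\to\infty$.

In the first case, $J(y)/J(0)\to1$. Hence $\rho\xi_0\to1$ and $W(\rho)\ge\log\xi_0-o(1)$.

In the second case, $W(\rho)\ge(1-o(1))\vartheta\log\xi_0$. Moreover, $W(\rho)\le W(1)$ gives

$$
\rho-\log\rho-1\le\alpha a^2e^{-y}\le2\alpha J(y)\le2/y,
$$

so that $\rho\to1$.

Now $W(1)\le1+\vartheta\log\xi_0$ and $W(1/\xi_0)\le2+\log\xi_0$. These bounds exclude the first case when $\vartheta<1$ and the second when $\vartheta>1$, which proves (23).

The dichotomy between the two cases is uniform for $\vartheta\in[1/2,2]$, and the minimizers of (20) are monotone in $\alpha$. For large $\omega$, the limiting risk therefore has a discontinuity at some $\alpha=(1+o(1))\log\xi_0/G(\infty)$, where it drops by the factor $(1+o(1))\xi_0$.

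## 4 The minimax risk for EVS distributions

For comparison, we recall the classical answer in the EVS model; see [18] for the Student case. Here the stacked noise is spherical in $\mathbb R^{nT}$. Let $D$ be the stacked regressor and $\hat\theta_{\rm LS}$ the least-squares estimate. The likelihood is proportional to

$$
g\Big(\tfrac12\|x-D\hat\theta_{\rm LS}\|^2+\tfrac12\|D(\theta-\hat\theta_{\rm LS})\|^2\Big),
$$

which is symmetric about $\hat\theta_{\rm LS}$. If $\mathbb E\mathcal Q<\infty$, least squares is therefore the Pitman estimator, and

$$
\mathcal R=\frac{\mathbb E\mathcal Q}{MT}\,\frac pT .
$$

No gain over least squares is available in this model, however large the coefficient in the EVS formula of [1]. The dependence of the gain on the generator, described by (19), is thus a feature of the EMS model.

## 5 Conclusion

For linear mean models satisfying (A1)–(A2), we have characterized the large-dimensional minimax risk by the potential (5), apart from ties between its near-minimizers. The single coefficient of the EC Slepian–Bangs formula does not determine this risk. With the same coefficient, the CRB can be asymptotically exact, or least squares can be nearly optimal. What determines the risk is the curve $\xi(r)$ obtained by Gaussian smoothing. Our results assume a known scatter matrix and generator, and they do not cover nonlinear means or unbounded $\xi$.

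## References

1. O. Besson and Y. I. Abramovich, "On the Fisher information matrix for multivariate elliptically contoured distributions," *IEEE Signal Process. Lett.* 20, 2013.
2. S. Fortunati, F. Gini, M. S. Greco, A. M. Zoubir and M. Rangaswamy, "Semiparametric CRB and Slepian-Bangs formulas for complex elliptically symmetric distributions," arXiv:1902.09541, 2019.
3. H. Abeida and J.-P. Delmas, "Slepian-Bangs formula and Cramér-Rao bound for circular and non-circular complex elliptical symmetric distributions," *IEEE Signal Process. Lett.* 26, 2019.
4. J.-P. Delmas and H. Abeida, "The Gaussian data assumption does not always lead to the largest Cramér-Rao bound," arXiv:2604.06974, 2026.
5. S. Gupta, J. C. H. Lee and E. Price, "High-dimensional location estimation via norm concentration for subgamma vectors," *ICML*, 2023.
6. D. Bean, P. J. Bickel, N. El Karoui and B. Yu, "Optimal M-estimation in high-dimensional regression," *PNAS* 110, 2013.
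7. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS* 116, 2019.
8. Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala, "Fundamental limits of matrix sensing: exact asymptotics, universality, and applications," arXiv:2503.14121, 2025.
9. G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory* 65, 2019.
10. P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.* 12, 1984.
11. J. Barbier and N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields* 174, 2019.
12. J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. H. Lebesgue* 4, 2021.
13. E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed., Springer, 1998.
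14. A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control* 2, 1959.
15. C. Müller, *Spherical Harmonics*, Springer, 1966.
16. D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory* 51, 2005.
17. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
18. A. Zellner, "Bayesian and non-Bayesian analysis of the regression model with multivariate Student-t error terms," *J. Amer. Statist. Assoc.* 71, 1976.
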